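# A Short Proof of Equidistribution at Critical Points of a Simple Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Welper (2024) studies critical points of the $L_2$ loss for shallow ReLU networks in one dimension. The main result concerns subdomains on which the target $f$ is convex or concave and sufficiently resolved. There, the breakpoints equidistribute the $L_{2/5}$ norm of $f''$, and the network attains the error bound of optimal adaptive approximation. This paper gives a short, self-contained proof of both statements. The residual at a breakpoint is a weighted mean of $f''$ over either adjacent interval, scaled by the squared length of that interval. Once these means are compared with geometric means, equidistribution follows from a telescoping sum. The argument gives explicit constants and does not require the constant in the resolution condition to be small.

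## 1 Introduction

This paper concerns the breakpoints of a network

$$f_\theta(x)=\sum_{j=1}^m w_j\,\sigma(x-\beta_j),\qquad \sigma(x)=\max\{x,0\},\tag{1}$$

that is fitted by least squares to a function $f$ on an interval. We begin with what is known about their location.

**Free Knot Splines** The functions (1) are linear splines with variable knots. For smooth targets, asymptotically optimal knots have density proportional to $|f''|^{2/5}$; see de Boor (1973); Barrow & Smith (1978). Barrow et al. (1978) use the first order equations for the knots to prove uniqueness of the best approximation when $f''>0$ and either $\log f''$ is concave or the number of knots is large. Algorithms for locally optimal meshes are studied in Baines (1994); Tourigny & Baines (1997).

**Critical Points** Gradient methods need not find best approximations, so one would like comparable information for all critical points at finite width. Theorems 3.3 and 3.4 of Welper (2024) provide it under a local resolution condition. Their proof derives a differential equation for the mesh at infinite width and then imitates its solution on a finite mesh. This requires comparisons of neighbouring intervals, bounds for four perturbation terms, a discrete Gronwall argument and several norm equivalences. The finite width part alone takes twenty-two lemmas, which suggests a question:

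(Q) Can equidistribution be read off directly from the critical point equations?

**New Contributions** We answer (Q) with two short lemmas and a telescoping sum. The new step is to compare the values of the residual at the breakpoints with weighted *geometric* means of $f''$. If $f''>0$, this shows that $12(f-f_\theta)/(f'')^{1/5}$ is close to the same number,

$$(b-a)^2\big(f''(a)f''(b)\big)^{2/5},$$

at both ends of each mesh interval $[a,b]$. Continuity of the residual then carries this number from one interval to the next. Each estimate involves a single interval, and the errors add up after taking logarithms. Neither the differential equation nor its perturbation analysis is needed.

**Earlier Ingredients** The orthogonality relations and the two cubic weights in Lemma A.1 appear in Welper (2024, Section A.1), and knot equations of this type go back at least to Barrow et al. (1978). The factor $(f'')^{-1/5}$ is Welper's integrating factor, and the plan of accumulating errors proportional to the interval lengths is from the same paper. The passage from equidistribution to an error bound is standard (DeVore, 1998). Everything we use is proved below.

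**Related Results** For $f(x)=x^2$, Yarotsky (2018) finds that finite stationary knot configurations are equally spaced. Huang et al. (2026) use that mesh to construct attracting local minima in three dimensions. Welper (2026) proves a different equidistribution property, for weight densities that locally minimize a modified mean field loss.

**Notations** We write $|J|$ for the length of an interval, $|\mathcal I|$ for the size of an index set and $\mathbb P^1$ for the affine functions. The formula $\|v\|_{L_p(J)}=(\int_J|v|^p)^{1/p}$ is also used for $p=2/5$. The space $W^{2,1}(J)$ consists of the functions with absolutely continuous first derivative.

## 2 Approximation By Piecewise Linear Functions

We need only one approximation inequality. Let $v\in W^{2,1}(J)$ on a compact interval $J$, and let $P\in\mathbb P^1$ be its *chord*, which agrees with $v$ at both endpoints. Then

$$\max_J|v-P|\le |J|\int_J|v''|.\tag{2}$$

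Indeed, $(v-P)'$ has a zero by Rolle's theorem, so its modulus is at most $\int_J|v''|$. Integrating from an endpoint gives (2).

If $f''$ varies little on $J$, then (2) bounds the local $L_2$ error by roughly $|J|^{5/2}|f''|$, which is the size of $\|f''\|_{L_{2/5}(J)}$. This is the quantity that a good mesh should balance.

## 3 Main Result

**Setup** Let $D$ be a compact interval and $f\in L_2(D)$. A *critical point* is a parameter $\theta=(w_j,\beta_j)_{j=1}^m$ at which all partial derivatives of

$$\ell(\theta)=\tfrac12\|f_\theta-f\|_{L_2(D)}^2$$

vanish.

**Cleanup** We label the breakpoints as in Welper (2024). List the distinct biases of the neurons with $w_j\ne0$. Of those outside $D$, retain only the nearest one on the left, if there is one. Adjoin the right endpoint of $D$. The resulting *cleaned breakpoints* are

$$b_0<b_1<\dots<b_{\bar m}.$$

Only $b_0$ can lie outside $D$. For $2\le k\le\bar m$, put

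$$I_k=[b_{k-1},b_k],\qquad h_k=|I_k|,\qquad I_{k+}=I_k\cup I_{k+1},\qquad h_{k+}=|I_{k+}|,$$

with $I_{\bar m+}=I_{\bar m}$ at the right boundary. These intervals lie in $D$, and $f_\theta$ is affine on each $I_k$.

**Equidistribution** The first result contains Theorem 3.3 of Welper (2024).

**Theorem 3.1.** *Let $\theta$ be a critical point, let $\mathcal I\subset\{2,\dots,\bar m\}$ be a nonempty set of consecutive indices, and put $D_{\mathcal I}=\bigcup_{k\in\mathcal I}I_k$. Suppose that there are $C>0$ and $1\le p,q\le\infty$ such that, for all $k\in\mathcal I$,*

$$\max\Big\{h_{k+}^{\frac12-\frac1p}\|f^{(3)}\|_{L_p(I_{k+})},\ h_{k+}^{1-\frac1q}\|f^{(4)}\|_{L_q(I_{k+})}\Big\}\le C\min_{I_{k+}}|f''|.\tag{3}$$

*Define*

$$\Lambda=1+C|D|^{1/2},\qquad \delta=(C+2C^2)|D|,\qquad K=\Lambda^2\exp(5\delta/2).$$

*Then, for all $k,l\in\mathcal I$,*

$$\|f''\|_{L_{2/5}(I_l)}\le K\,\|f''\|_{L_{2/5}(I_k)}.\tag{4}$$

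Condition (3) includes the existence of the weak derivatives that occur in it. Since consecutive intervals $I_{k+}$ overlap, $f$ has a representative on $D_{\mathcal I}$ with absolutely continuous third derivative. We always use this representative.

**Approximation** The second result contains Theorem 3.4 of Welper (2024).

**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*

$$\|f_\theta-f\|_{L_2(D_{\mathcal I})}\le \Lambda K\,|\mathcal I|^{-2}\,\|f''\|_{L_{2/5}(D_{\mathcal I})}.\tag{5}$$

**Discussion** *Constants:* The original theorems assume (3) with $p,q>1$ and sufficiently small $C$. Here every $C$ is allowed, and the constants depend only on $C$ and $|D|$. If $C\le\min\{1,|D|^{-1}\}$, then $\Lambda\le2$ and $\delta\le3$, so the constants are absolute.

*Infinite Width:* The constants $\Lambda$ and $K$ tend to one as $C\to0$, so the limiting mesh density is a consequence of the finite result. Let $f\in C^4(J)$, where $J\subset D$ is a fixed compact interval on which $f''\neq0$. Consider critical points with $I_{k+}\subset J$ and $h_{k+}\le H$ for all $k\in\mathcal I$. As $H\to0$, condition (3) holds with $p=q=\infty$ and $C=O(H^{1/2})$. Hence (4) gives

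$$|\mathcal I|\,h_k\,|f''(x)|^{2/5}=\big(1+O(H^{1/2})\big)\int_{D_{\mathcal I}}|f''|^{2/5},\qquad x\in I_k,\ k\in\mathcal I.$$

*Besov Norms:* The supplement of Welper (2024) also states a variant under different hypotheses, in Besov norms (Theorem B.1). That variant is not considered here.

## 4 Proof Idea

Write $e=f-f_\theta$ and $g=f''$, and suppose that $g>0$. In this outline, $\approx$ means equality up to a factor $\exp(O(h_{k+}))$. The complete proof is in Appendix A.

1. *Critical Points:* On $I_k$, the residual is orthogonal to $\mathbb P^1$. As a result, $12e(b_{k-1})/h_k^2$ and $12e(b_k)/h_k^2$ are weighted means of $g$ over $I_k$. The weights have their centres of mass at $2/5$ and $3/5$ of the interval.

2. *Geometric Means:* By (3), we may replace these means by geometric means of the endpoint values:
$$12e(b_{k-1})\approx h_k^2\,g(b_{k-1})^{3/5}g(b_k)^{2/5},\qquad 12e(b_k)\approx h_k^2\,g(b_{k-1})^{2/5}g(b_k)^{3/5}.$$

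3. *Telescoping:* Divide the first relation by $g(b_{k-1})^{1/5}$ and the second by $g(b_k)^{1/5}$. The right hand sides become equal:
$$\frac{12e(b_{k-1})}{g(b_{k-1})^{1/5}}\approx h_k^2\big(g(b_{k-1})g(b_k)\big)^{2/5}\approx\frac{12e(b_k)}{g(b_k)^{1/5}}.$$
These relations chain over any number of intervals because $\sum h_{k+}\le2|D|$. The middle term is comparable to $\|g\|_{L_{2/5}(I_k)}^{4/5}$, which gives equidistribution.

# A Proof of the Main Results

Throughout, $e=f-f_\theta$ and $g=f''$. Both functions are continuous on $D_{\mathcal I}$.

## A.1 Critical Points

**Lemma A.1.** *In the setting of Theorem 3.1, let $k\in\mathcal I$. Then $e$ is orthogonal to $\mathbb P^1$ in $L_2(I_k)$, and*

$$
\begin{aligned}
e(b_{k-1})&=h_k^2\int_0^1t(1-t)^2\,g(b_{k-1}+th_k)\,dt,\\
e(b_k)&=h_k^2\int_0^1t^2(1-t)\,g(b_{k-1}+th_k)\,dt.
\end{aligned}\tag{6}
$$

*Proof.* Each $b_i$ with $1\le i<\bar m$ is the bias $\beta_j$ of an original neuron with $w_j\ne0$. Since $\sigma$ is Lipschitz, dominated convergence allows differentiation under the integral, and

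$$0=\partial_{w_j}\ell=-\int_{b_i}^{b_{\bar m}}e(x)(x-b_i)\,dx,\qquad 0=\partial_{\beta_j}\ell=w_j\int_{b_i}^{b_{\bar m}}e(x)\,dx.$$

Thus $\int_{b_i}^{b_{\bar m}}eP=0$ for all $P\in\mathbb P^1$. This also holds trivially for $i=\bar m$. Subtracting the cases $i=k-1$ and $i=k$ proves orthogonality on $I_k$.

Put $v(t)=e(b_{k-1}+th_k)$, so that $v''(t)=h_k^2g(b_{k-1}+th_k)$. If $\phi$ is a cubic polynomial with $\phi(0)=\phi(1)=0$, then $\phi''\in\mathbb P^1$ is orthogonal to $v$. Two integrations by parts give

$$\int_0^1\phi\,v''=\phi'(0)v(0)-\phi'(1)v(1).$$

The choices $\phi=t(1-t)^2$ and $\phi=t^2(1-t)$ yield (6). $\square$

## A.2 Geometric Means

**Lemma A.2.** *Let $G\in W^{2,1}([0,1])$ with $G\ge1$, and let $\rho$ be a probability density on $[0,1]$ with mean $\tau$. Then*

$$\Big|\log\int_0^1\rho\,G-(1-\tau)\log G(0)-\tau\log G(1)\Big|\le\int_0^1|G''|+\big(G(1)-G(0)\big)^2.$$

*Proof.* The chord $P$ of $G$ satisfies $P\ge1$ and $\int_0^1\rho P=P(\tau)$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so (2) gives

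$$\Big|\log\int_0^1\rho\,G-\log P(\tau)\Big|\le\max_{[0,1]}|G-P|\le\int_0^1|G''|.$$

Next, $|(\log P)''|=(P'/P)^2\le(G(1)-G(0))^2$. Applying (2) to $\log P$ gives

$$\big|\log P(\tau)-(1-\tau)\log G(0)-\tau\log G(1)\big|\le\big(G(1)-G(0)\big)^2.$$

Add the two inequalities. $\square$

## A.3 Equidistribution

*Proof of Theorem 3.1.* Let $\mu_k=\min_{I_k}|g|$. Hölder's inequality and (3) give, for $k\in\mathcal I$,

$$\int_{I_k}|g'|\le Ch_{k+}^{1/2}\mu_k,\qquad \int_{I_k}|g''|\le C\mu_k.\tag{7}$$

The first of these bounds implies

$$\mu_k\le|g|\le\Lambda\mu_k\quad\text{on }I_k.\tag{8}$$

If $g$ has a zero in some $I_k$, then by (8) it vanishes on $I_k$. This propagates through the shared endpoints to all of $D_{\mathcal I}$, and (4) is trivial. Otherwise $g$ has one sign. Replacing $(f,w)$ by $(-f,-w)$ if necessary, we assume $g>0$.

For $k\in\mathcal I$ and the breakpoints $b_i\in D_{\mathcal I}$, define

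$$z_k=h_k\big(g(b_{k-1})g(b_k)\big)^{1/5},\qquad u_i=\log g(b_i),\qquad y_i=\log\big(12e(b_i)\big)-\tfrac15u_i.$$

Here $e(b_i)>0$ by (6).

We apply Lemma A.2 to $G(t)=g(b_{k-1}+th_k)/\mu_k$. By (7), the right hand side of the lemma is at most

$$\delta_k:=Ch_k+C^2h_{k+},\qquad\text{and}\qquad\sum_{k\in\mathcal I}\delta_k\le\delta.$$

The functions $12t(1-t)^2$ and $12t^2(1-t)$ are probability densities with means $2/5$ and $3/5$. With (6), and after cancelling $\log\mu_k$, the lemma gives

$$
\begin{aligned}
\big|\log\big(12e(b_{k-1})\big)-2\log h_k-\tfrac35u_{k-1}-\tfrac25u_k\big|&\le\delta_k,\\
\big|\log\big(12e(b_k)\big)-2\log h_k-\tfrac25u_{k-1}-\tfrac35u_k\big|&\le\delta_k.
\end{aligned}
$$

Since $2\log z_k=2\log h_k+\frac25(u_{k-1}+u_k)$, these inequalities say exactly that

$$|y_{k-1}-2\log z_k|\le\delta_k,\qquad |y_k-2\log z_k|\le\delta_k.$$

If $k,k+1\in\mathcal I$, comparison with the common value $y_k$ gives $2|\log z_{k+1}-\log z_k|\le\delta_k+\delta_{k+1}$. Summing, we obtain

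$$|\log z_l-\log z_k|\le\delta\qquad\text{for all }k,l\in\mathcal I.$$

Finally, by (8), both $z_k$ and $\int_{I_k}g^{2/5}$ lie between $h_k\mu_k^{2/5}$ and $\Lambda^{2/5}h_k\mu_k^{2/5}$. Therefore

$$\int_{I_l}g^{2/5}\le\Lambda^{2/5}z_l\le\Lambda^{2/5}\exp(\delta)\,z_k\le\Lambda^{4/5}\exp(\delta)\int_{I_k}g^{2/5}.$$

Raising this to the power $5/2$ proves (4). $\square$

## A.4 Approximation

*Proof of Theorem 3.2.* By Lemma A.1, $f_\theta$ is the best affine approximation of $f$ in $L_2(I_k)$, so its error is at most that of the chord. With (2) and (8), this gives

$$\|e\|_{L_2(I_k)}\le h_k^{3/2}\int_{I_k}|g|\le\Lambda h_k^{5/2}\mu_k\le\Lambda\|g\|_{L_{2/5}(I_k)}.$$

Let $n=|\mathcal I|$. At least one $l\in\mathcal I$ satisfies $\int_{I_l}|g|^{2/5}\le n^{-1}\int_{D_{\mathcal I}}|g|^{2/5}$. Comparing with this interval by Theorem 3.1, we find

$$\|e\|_{L_2(I_k)}\le\Lambda K\,n^{-5/2}\,\|g\|_{L_{2/5}(D_{\mathcal I})}\qquad\text{for every }k\in\mathcal I.$$

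Squaring, summing over the $n$ intervals and taking the square root proves (5). $\square$
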